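\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\finv}{f_{\mathrm{inv}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Partial Data Augmentation: An Elementary Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few random symmetries can improve an estimator as much as a whole symmetry group. Tahmasebi, Weber, and Jegelka proved this for projection estimators using Fourier analysis on groups: with $n$ samples and $m$ random group elements, the excess risk for an invariant target is of order $\rinv/n+r/(nm)$, where $r$ and $\rinv$ are the dimensions of the model and of its invariant part. We give a two-step proof that uses no representation theory. For a fixed augmentation set, the risk is bounded by the trace of one matrix, and the expectation of that matrix can be read off from the group law. The proof treats density estimation and regression together, gives the optimal constant along with cases of equality, and identifies the extra term needed for targets that are not invariant. The same trace bound shows that one random augmentation set can be reused for all invariant targets without the factor $\log\min\{r,|G|\}$ of the earlier analysis.
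\end{abstract}

\noindent\textbf{Keywords:} data augmentation, invariance, projection estimators, sample complexity

\tableofcontents

\section{Introduction}

When a learning problem is invariant under a group $G$, transformed samples are as valid as the original ones, and adding them to the training set can reduce the error. Many groups of interest are too large to enumerate, so one uses only a small set $S$ of transformations.

\citet[Theorem~4.1]{twj} determined the cost of this shortcut for projection estimators. On a model of dimension $r$ whose invariant part has dimension $\rinv$, about $r/\rinv$ random transformations recover the rate of full augmentation. Their proof fixes the data and compares the partially augmented estimator with the fully augmented one. The difference is analyzed through the isotypic decomposition of the model, Schur's lemma, and the orthogonality of characters. A baseline risk bound, proved separately for each learning task, is then applied on two different spaces, and the resulting errors are combined.

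The final bound, however, depends on the group action only through $r$ and $\rinv$. This suggests a question: \emph{Can the risk be computed directly, without decomposing either the model or the estimator?} We show that it can, by fixing $S$ and averaging over the data first. The augmented estimator is then an ordinary sample mean, and its variance is controlled by a single trace.

\subsection{Our Contributions}

\paragraph{A short proof with the optimal constant.}
Theorem~\ref{thm:main} recovers the main theorem of \citet{twj}, including its tightness. The proof needs only the variance of a sample mean and the translation invariance of the uniform measure on $G$. It is the same for finite and compact groups. The printed statement in that work omits two things on which its proof relies: invariance of the target, and a scale factor in the second term. Section~\ref{sec:statement} shows that the statement is false without either of them. Our theorem makes the scale explicit and covers arbitrary bounded targets.

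\paragraph{Reusability without a logarithmic overhead.}
Theorem~\ref{thm:uniform} shows that $O\big((r/\rinv)\lceil\log(1/\delta)\rceil\big)$ random transformations serve all invariant targets at once, with probability $1-\delta$. This removes the factor $\log\min\{r,|G|\}$ from \citet[Theorem~4.3]{twj}. The only further ingredient is a counting argument, which also gives their operator-norm bound (Theorem~\ref{thm:op}) without matrix concentration inequalities.

\medskip
Both contributions rest on one observation:
\begin{center}
\emph{Augmentation replaces the dimension in the classical risk bound\\ by the squared Hilbert--Schmidt norm of the averaging operator.}
\end{center}

\section{Related Work}

\paragraph{Partial augmentation.}
The setting and the rate are due to \citet{twj}, as is the use of the subset-averaging operator to describe the augmented estimator. Their Appendix~A.8 performs the usual Monte Carlo variance computation on each isotypic component; our identity~\eqref{eq:second} is a matrix form of that computation. The simplification here comes from reducing the whole risk to this one identity. Random subset averaging is also studied by \citet{tw-approx,tw-sparse}, for approximate symmetry and for optimization, again through representation theory. We do not revisit the separate result of \citet{twj} on exact invariance.

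\paragraph{Augmentation as variance reduction.}
\citet{chen} and \citet{lyle} explain the benefit of full augmentation by viewing the orbit average as a conditional expectation. \citet{elesedy} express the gain from invariance in linear models through the dimension of the non-invariant subspace. \citet{huang} allow finitely many transformations and split the covariance of the transformed copies into diagonal and off-diagonal blocks. They also treat transformations shared by all samples, by conditioning on them.

\paragraph{Random averages of group elements.}
The squared Hilbert--Schmidt norm of an averaging operator is known in the theory of unitary designs as a frame potential \citep{gross}. Dimension-free concentration of averages in a Hilbert space is classical; see \citet{pinelis}. Operator-norm bounds go back to \citet{alon}, who used the trace method. Later proofs use matrix tail bounds \citep{landau} or Schatten norms \citep{naor}. Our proof of Theorem~\ref{thm:op} is a version of the trace method, and the count in Lemma~\ref{lem:count} is the standard one for moments of independent sums. None of these results is assumed below.

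\section{Problem Statement}

We work in the setting of \citet{twj}, with notation that covers both learning tasks at once.

\subsection{Symmetry Groups and Function Spaces}

A finite or compact group $G$ acts measurably on a probability space $(\X,\mu)$ and preserves $\mu$. A \emph{uniform} element of $G$ is one drawn from the Haar probability measure. The model is a real $r$-dimensional space $\F\subset L^2(\X,\mu)$ that is closed under the maps $(T_gf)(x):=f(g^{-1}x)$. The functions in $\F$ fixed by every $T_g$ form a subspace $\F^G$, of dimension $\rinv$.

Choose an orthonormal basis $\phi=(\phi_1,\dots,\phi_r)^\top$ of $\F$, so that $\int\phi\phi^\top d\mu=I$, and identify functions with their coefficient vectors. The $L^2$ norm becomes the Euclidean norm $\|\cdot\|$, and the $T_g$ become orthogonal matrices with $T_gT_h=T_{gh}$. For matrices, we write $\langle A,B\rangle_{\HS}:=\tr(A^\top B)$.

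\subsection{Learning Tasks}

The target $f^\star$ is bounded and need not belong to $\F$. We split its projection as
\[
\Pi_{\F}f^\star=\finv+f_\perp,\qquad \finv:=\Pi_{\F^G}f^\star .
\]
If $f^\star$ is $G$-invariant, then $f_\perp=0$ (Appendix~\ref{app:avg}). The data $(x_i,y_i)_{i=1}^n$ are independent copies of a pair $(x,y)$ of one of two kinds.

\paragraph{Density estimation.}
The point $x$ has density $f^\star$ with respect to $\mu$. Set $y:=1$ and $w:=f^\star$.

\paragraph{Regression.}
Here $x\sim\mu$ and $y=f^\star(x)+\varepsilon$, where $\varepsilon$ is independent of $x$, with mean zero and variance $\sigma^2$. Set $w:=(f^\star)^2+\sigma^2$.

\medskip
In both cases, for every measurable $h\ge0$,
\begin{equation}\label{eq:model}
\E[y\,\phi(x)]=\finv+f_\perp,\qquad \E[y^2h(x)]=\int h\,w\,d\mu .
\end{equation}
Let $M:=\|w\|_\infty$. This is $\|f^\star\|_\infty$ in density estimation and $\|f^\star\|_\infty^2+\sigma^2$ in regression.

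\subsection{Augmented Projection Estimators}

Let $S=\{g_1,\dots,g_m\}$ be a multiset of $m=|S|$ independent uniform elements of $G$, independent of the data. The projection estimator computed from the augmented sample is
\[
\widehat f_S:=\frac1{nm}\sum_{i=1}^n\sum_{a=1}^m y_i\,\phi(g_ax_i).
\]
Using $g_a^{-1}$ in place of $g_a$ does not change its law. The partial and full averaging operators are
\[
\Pi_S:=\frac1m\sum_{a=1}^mT_{g_a},\qquad \Pi_G:=\E_g[T_g]\quad(g\text{ uniform}).
\]

\section{Main Results}

Our three theorems are numbered like their counterparts in \citet{twj}. The first says that augmentation by $m$ random elements reduces the dimension from $r$ to
\[
r_m:=\frac rm+\Big(1-\frac1m\Big)\rinv .
\]
Since $r_m\ge\max\{\rinv,r/m\}$, this number lies between $\frac12(\rinv+r/m)$ and $\rinv+r/m$.

\begin{theorem}[Risk under partial augmentation]\label{thm:main}
In both density estimation and regression,
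\begin{equation}\label{eq:main}
\frac{\|f_\perp\|^2}{m}\;\le\;\E\|\widehat f_S-\finv\|^2\;\le\;\frac{\|f_\perp\|^2}{m}+\frac{Mr_m}{n}.
\end{equation}
In particular, if $f_\perp=0$, then
\[
\E\|\widehat f_S-\Pi_{\F^G}f^\star\|^2\le M\Big(\frac{\rinv}{n}+\frac{r}{n|S|}\Big).
\]
The bound is tight: if $f_\perp=0$ and $w=M$ wherever $\phi\ne0$, then
\begin{equation}\label{eq:tight}
\E\|\widehat f_S-\finv\|^2=\frac{Mr_m-\|\finv\|^2}{n}\;\ge\;\frac{M(r_m-1)}{n}.
\end{equation}
\end{theorem}

Thus, for invariant targets, $m\ge r/\rinv$ transformations give risk at most $2M\rinv/n$, whatever the size of the group. Section~\ref{sec:tight} gives cases of equality in the upper bound of~\eqref{eq:main} for both tasks.

\paragraph{Proof sketch for Theorem~\ref{thm:main}:}
Suppose that $f_\perp=0$. Given $S$, the estimator is an unbiased sample mean with variance at most $\frac Mn\tr(\Pi_S^\top\Pi_S)$. This trace is the average of the $m^2$ numbers $\tr T_{g_a^{-1}g_b}$. The $m$ diagonal ones equal $r$, and the others have expectation $\tr\Pi_G=\rinv$. The expected trace is therefore $r_m$. Appendix~\ref{app:main} gives the complete proof.

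\medskip
We turn to guarantees that hold with high probability for one draw of $S$. The next bound is that of \citet[Theorems~4.2 and~A.2]{twj}, with an explicit constant. Logarithms are natural.

\begin{theorem}[Uniform approximation of full averaging]\label{thm:op}
Let $N:=\min\{r,|G|\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\|\Pi_S-\Pi_G\|_{\op}^2\le\frac{e^2\lceil\log(N/\delta)\rceil}{m}.
\]
\end{theorem}

The earlier uniform risk bound is derived from such an estimate, and so it inherits the term $\log N$. Our route to the risk does not pass through the operator norm, and this term disappears.

\begin{theorem}[Reusable augmentation without logarithmic overhead]\label{thm:uniform}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, the following holds simultaneously for both tasks, all $n$, all noise levels, and all bounded targets with $f_\perp=0$:
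\[
\E\big[\|\widehat f_S-\finv\|^2\,\big|\,S\big]\le\frac Mn\Big(\rinv+e^2\lceil\log(1/\delta)\rceil\,\frac{r-\rinv}{m}\Big).
\]
\end{theorem}

\section{Interpreting the Bounds}

\subsection{Tightness}\label{sec:tight}

For every $G$ and $\F$, identity~\eqref{eq:tight} applies to the uniform density and to every constant regression function. For these targets, the upper bound in~\eqref{eq:main} is within a factor of two of the risk whenever $r_m\ge2$.

The value $Mr_m/n$ is also attained exactly, for all $n$ and $m$. In regression, take $f^\star=0$, with any $G$, $\F$, and $\sigma$. In density estimation, start from any $G$ and $\F$ and any $M\ge1$, and let $G$ act on the first factor of $\X\times[0,1]$. Replace $\phi(x)$ by $\phi(x)\psi(t)$, where $\psi$ has mean zero, unit $L^2$ norm, and support in $[0,1/M]$. The matrices $T_g$ are unchanged. The density $f^\star(x,t)=M\mathbf 1\{t\le1/M\}$ has $\finv=f_\perp=0$, so~\eqref{eq:tight} gives risk $Mr_m/n$.

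\subsection{Comparison with the Original Statement}\label{sec:statement}

Theorem~4.1 of \citet{twj} is printed with the bound $C\big(M\rinv/n+r/(nm)\big)$, for an absolute constant $C$, and with no invariance hypothesis. Its proof, in their Appendix~B, assumes $\Pi_\F f^\star\in\F^G$ and absorbs a factor $M$ into the constant of the second term. Theorem~\ref{thm:main} contains the statement proved there, with constant one. Neither qualification can be removed.

\paragraph{Invariance is needed.}
Let $G=\X=\{\pm1\}$ with the uniform measure, $\F=L^2(\X)$, and $f^\star(x)=1+x$. Then $\|f_\perp\|=1$. By~\eqref{eq:main}, the risk in either task is at least $1/m$ for all $n$, whereas the printed bound tends to zero as $n\to\infty$.

\paragraph{The factor $M$ is needed in both terms.}
Let the cyclic group of order $r$ act on itself, with $\F$ the space of all functions, so that $\rinv=1$. Apply the equality cases of Section~\ref{sec:tight} with $M=r$ and $m=1$. The risk in either task is $r^2/n$, whereas the printed bound is $2Cr/n$.

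\subsection{Reusability Versus Uniform Approximation}

At a fixed confidence level, Theorem~\ref{thm:uniform} makes $S$ reusable across invariant targets as soon as $m\gtrsim r/\rinv$. Approximating $\Pi_G$ on every function can take more elements. For example, let $G=\{\pm1\}^d$ act on the first factor of $G\times[0,1]$. Let $\F$ be spanned by the $2^d-1$ nonconstant multilinear monomials on $G$ and by $\lceil2^d/\sqrt d\,\rceil$ orthonormal functions on $[0,1]$. Then $r/\rinv\le1+\sqrt d$, so $O(\sqrt d)$ elements suffice for the risk. However, any $m<d$ elements generate a proper subgroup and hence fix a nonconstant monomial, which forces $\|\Pi_S-\Pi_G\|_{\op}=1$. The logarithm is therefore necessary in Theorem~\ref{thm:op}, although the risk bound does not need it.

\section{Conclusion}

Conditioning on the augmentation set reduces the analysis of augmented projection estimators to the matrix $\Pi_S^\top\Pi_S$. Its expectation gives the rate of \citet{twj} with the optimal constant. The concentration of its trace shows that, at any fixed confidence level, reusing the set across invariant targets costs only a constant factor.

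\appendix

\section{Preliminaries}

\subsection{Group Averaging}\label{app:avg}

We verify two standard facts.

\paragraph{The features are equivariant.}
For $f\in\F$, we have $\langle f,\phi(gx)\rangle=(T_{g^{-1}}f)(x)=\langle f,T_g\phi(x)\rangle$. Hence $\phi(gx)=T_g\phi(x)$ for each $g$ and almost every $x$. If $f^\star$ is invariant, a change of variables then shows that every $T_g$ fixes $\Pi_\F f^\star=\int f^\star\phi\,d\mu$, so $f_\perp=0$.

\paragraph{$\Pi_G$ is the orthogonal projector onto $\F^G$.}
Translation invariance gives $T_h\Pi_G=\Pi_G$ for all $h$, so $\Pi_Gf\in\F^G$. For $u\in\F^G$, we have $\langle u,\Pi_Gf\rangle=\E_g\langle T_{g^{-1}}u,f\rangle=\langle u,f\rangle$, so $f-\Pi_Gf\perp\F^G$. In particular, $\tr\Pi_G=\rinv$ and $\Pi_Gf_\perp=0$.

\subsection{Moments of Random Averages}

This subsection is used only for Theorems~\ref{thm:op} and~\ref{thm:uniform}. Put
\[
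U_a:=T_{g_a}-\Pi_G=T_{g_a}(I-\Pi_G),\qquad \Delta:=\Pi_S-\Pi_G=\frac1m\sum_{a=1}^mU_a .
\]
The $U_a$ are independent and have mean zero, with $\|U_a\|_{\op}\le1$ and $\|U_a\|_{\HS}^2=r-\rinv$.

\begin{lemma}[Counting bound]\label{lem:count}
Let $p\ge1$ be an integer, and let $L$ be a real $2p$-linear form on matrices such that $|L(U_{a_1},\dots,U_{a_{2p}})|\le K$ for all indices $a_1,\dots,a_{2p}$ and all $S$. Then $\E L(\Delta,\dots,\Delta)\le K(ep/m)^p$.
\end{lemma}

\begin{proof}
By multilinearity, $L(\Delta,\dots,\Delta)$ is the average of the $m^{2p}$ terms $L(U_{a_1},\dots,U_{a_{2p}})$. It is thus at most $K$, which settles the case $p>m$. Let $p\le m$. A term in which some index occurs exactly once has mean zero. Every other term uses at most $p$ distinct indices, so there are at most $\binom mp p^{2p}\le(em/p)^pp^{2p}=(emp)^p$ such terms. Each contributes at most $K/m^{2p}$.
\end{proof}

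\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We average first over the data and then over $S$.

\medskip\noindent\textbf{Step 1: Average over the data.}
By equivariance, $\widehat f_S=\frac1n\sum_i y_i\Pi_S\phi(x_i)$. Given $S$, the summands are i.i.d.\ with mean $\finv+\Pi_Sf_\perp$. The bias--variance decomposition and~\eqref{eq:model} give
\begin{equation}\label{eq:bv}
\E\big[\|\widehat f_S-\finv\|^2\,\big|\,S\big]=\|\Pi_Sf_\perp\|^2+\frac{V_S}{n},
\end{equation}
where the variance $V_S\ge0$ of one summand satisfies
\begin{equation}\label{eq:var}
V_S+\|\finv+\Pi_Sf_\perp\|^2=\int\|\Pi_S\phi\|^2\,w\,d\mu\;\le\;M\tr(\Pi_S^\top\Pi_S).
\end{equation}
The last step uses $w\le M$ and $\int\phi\phi^\top d\mu=I$.

\medskip\noindent\textbf{Step 2: Average over $S$.}
The element $g_a^{-1}g_b$ is the identity when $a=b$ and is uniform otherwise. Therefore
\begin{equation}\label{eq:second}
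\E\big[\Pi_S^\top\Pi_S\big]=\frac1{m^2}\sum_{a,b=1}^m\E\,T_{g_a^{-1}g_b}=\frac1m\,I+\Big(1-\frac1m\Big)\Pi_G .
\end{equation}
This matrix has trace $r_m$, and its quadratic form at $f_\perp$ equals $\|f_\perp\|^2/m$. Taking expectations in~\eqref{eq:bv} and~\eqref{eq:var} proves~\eqref{eq:main}.

If $w=M$ wherever $\phi\neq0$, then~\eqref{eq:var} is an equality, and for $f_\perp=0$ we obtain the identity in~\eqref{eq:tight}. The inequality there follows from $\|\finv\|^2\le\int(f^\star)^2d\mu\le M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:op}}

\begin{proof}
We treat the two possible values of $N$ in turn.

\medskip\noindent\textbf{Step 1: The bound with $r$.}
Apply Lemma~\ref{lem:count} to $L(A_1,\dots,A_{2p})=\tr(A_1^\top A_2\cdots A_{2p-1}^\top A_{2p})$. A product of contractions has trace at most $r$ in absolute value, so
\[
\E\|\Delta\|_{\op}^{2p}\le\E\tr\big((\Delta^\top\Delta)^p\big)\le r\,(ep/m)^p .
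\]
By Markov's inequality, $\|\Delta\|_{\op}^2>e^2p/m$ has probability at most $re^{-p}$. Take $p=\lceil\log(r/\delta)\rceil$.

\medskip\noindent\textbf{Step 2: The bound with $|G|$.}
Let $G$ be finite. Write $\Delta=\sum_gc_gT_g$, where $c_g:=\frac1m\#\{a:g_a=g\}-\frac1{|G|}$. Step~1 applies equally to the translations $(R_gu)(h):=u(g^{-1}h)$ on $\R^G$, and it bounds $\Delta':=\sum_gc_gR_g$ with $|G|$ in place of $r$. It remains to show that $\|\Delta\|_{\op}\le\|\Delta'\|_{\op}$, which follows from a standard embedding.

For $f\in\R^r$, let $J(f)$ be the $|G|\times r$ matrix whose row $h$ is $|G|^{-1/2}(T_{h^{-1}}f)^\top$. Then $J$ is linear, $\|J(f)\|_{\HS}=\|f\|$, and $J(T_gf)=R_gJ(f)$. Hence
\[
\|\Delta f\|=\|\Delta'J(f)\|_{\HS}\le\|\Delta'\|_{\op}\|f\|.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}
We bound the conditional risk by a quantity in which the target appears only through $M$.

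\medskip\noindent\textbf{Step 1: Reduce to the Hilbert--Schmidt norm.}
Since $\Delta\Pi_G=0$, the matrices $\Delta$ and $\Pi_G$ are orthogonal for $\langle\cdot,\cdot\rangle_{\HS}$. For every $S$ and every target with $f_\perp=0$, equations~\eqref{eq:bv} and~\eqref{eq:var} therefore give
\[
\E\big[\|\widehat f_S-\finv\|^2\,\big|\,S\big]\le\frac Mn\|\Pi_S\|_{\HS}^2=\frac Mn\big(\rinv+\|\Delta\|_{\HS}^2\big).
\]

\medskip\noindent\textbf{Step 2: Bound its tail.}
Apply Lemma~\ref{lem:count} to $L(A_1,\dots,A_{2p})=\prod_{j=1}^p\langle A_{2j-1},A_{2j}\rangle_{\HS}$. By the Cauchy--Schwarz inequality, we may take $K=(r-\rinv)^p$, so
\[
\E\|\Delta\|_{\HS}^{2p}\le\Big(\frac{ep\,(r-\rinv)}{m}\Big)^p .
\]
By Markov's inequality, $\|\Delta\|_{\HS}^2\le e^2p\,(r-\rinv)/m$ with probability at least $1-e^{-p}$. This event depends only on $S$. Taking $p=\lceil\log(1/\delta)\rceil$ completes the proof.
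\end{proof}

\end{document}
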